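# The Price of Linear Feedback in Finite-Horizon Covariance Control with Singular Initial Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-energy steering of a controllable discrete-time linear system with additive Gaussian noise between two zero-mean Gaussian distributions, when the initial covariance is nonzero but singular. Let $d$ be the first step at which the ranks of the initial covariance and of the past noise covariances add up to at least the state dimension $n$. If the system is still controllable from step $d$, the best linear law costs at most $\kappa$ times the infimum over all laws, where $\kappa$ is the largest generalized eigenvalue of two Gramians. Smooth deterministic laws then approach this infimum while reaching the Gaussian target exactly. For invertible dynamics, $\kappa$ is the exact worst case over targets and over initial and early noise covariances of the given ranks. For invertible single-input time-invariant systems with nonzero noise and an initial covariance of corank one, the worst case tends, as the horizon grows, to the squared product of the moduli of the unstable poles.

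For time-varying systems we also study the complexity of the best linear law. At corank one its cost is strongly NP-hard to compute, but an exact solution of one convex program yields an $O(n)$-approximation. At every fixed corank of two or more, even exponential-factor approximation is NP-hard.

## I. Introduction

This paper concerns steering a fully observed stochastic linear system to a prescribed Gaussian distribution when part of the initial state is known exactly. A vehicle that starts at rest from an uncertain position is an example. We ask how much energy is lost by insisting on linear feedback, and whether the best linear law can be computed.

Goldshtein and Tsiotras [1] treated the discrete-time problem with an exact terminal covariance by splitting the system into diffusion-less subsystems, one for each source of randomness. Their main theorem allows a semidefinite initial covariance, and a footnote leaves room for a nonlinear law that does better while preserving Gaussianity. Their LQG argument excludes such a law whenever some LQG controller reaches the target.

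For a positive definite initial covariance the problem is well understood. Liu, Rapakoulias and Tsiotras [2] proved, under invertibility and controllability assumptions, that the optimal law is linear and is given by a semidefinite program. Balci and Bakolas [3] obtained a related result for a Wasserstein terminal cost, using randomized affine laws. They also showed that randomization may be needed under multiplicative noise [4].

Less is known for singular covariances. In discrete time, Liu and Tsiotras [5] described the covariances reachable with randomization. Kumagai and Oguri [6] showed that memory does not help affine laws, under constraints that exclude a terminal covariance equality. In continuous time, singular marginals are treated in [7], and a scalar system with a known initial state in [8].

The closest complexity result is Shu's theorem [9] that the unbalanced Procrustes problem is NP-hard, even for $n\times(n-1)$ matrices. That paper does not address control or prove approximation gaps, and our reductions are different.

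### Main Contribution

We bound the ratio between the linear and the unrestricted optimal costs by a ratio of Gramians, provided the system is controllable from step $d$. The bound is sharp for invertible dynamics (Theorem 1 and Corollary 1). The possibility raised in [1] therefore does occur, with smooth laws, when Gaussianity is required at the final time.

We then show that the difficulty of linear design depends on the corank of the initial covariance (Proposition 1, Theorems 2 and 3).

| Corank | Best linear law for time-varying systems |
|---|---|
| $0$ | Globally optimal and given by a convex program (essentially known [2], [3]) |
| $1$ | Strongly NP-hard, but $O(n)$-approximable from an exact solution of that program |
| $\ge2$ | NP-hard to approximate within $2^{\mathrm{poly}(n+N)}$, where $N$ is the horizon |

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices. Coordinate vectors are denoted by $e_i$, and singular values by $\sigma_1\ge\sigma_2\ge\cdots$.

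Section II states the problem. Section III compares linear and nonlinear laws, Section IV treats computation, and Section V gives examples. Two proofs are deferred to the appendix.

## II. Problem Statement

### A. Problem Formulation

The system is
$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N,$$
where $x_k\in\mathbb R^n$, and $x_0\sim\mathcal N(0,\Sigma_0)$ and the $w_k\sim\mathcal N(0,I)$ are mutually independent. Means are taken to be zero, since they can be steered separately [1].

A *law* specifies each $u_k$ as a Borel function of $x_0,\dots,x_k$. It is *admissible* if $x_{N+1}\sim\mathcal N(0,\Sigma_F)$ and its cost $\mathbb E\sum_k|u_k|^2$ is finite. Let $J^\star$ be the infimum of the cost over admissible laws. Let $J_{\rm lin}$ be the infimum over admissible laws that are linear in $x_0,\dots,x_k$. An empty infimum is $+\infty$.

### B. System Dynamics

We use the superposition of [1]. At step $k$ the controller learns $y_k$, where
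$$y_0=x_0,\qquad y_k=x_k-A_{k-1}x_{k-1}-B_{k-1}u_{k-1}=G_{k-1}w_{k-1}.$$
Write $y_k=C_k\xi_k$, where $C_k$ has full column rank $r_k$ and $\xi_k\sim\mathcal N(0,I_{r_k})$. Thus $r_0=\operatorname{rank}\Sigma_0$ and $r_k=\operatorname{rank}G_{k-1}$. The *corank* is $n-r_0$.

By recursion, laws correspond to causal functions of the $\xi_k$, and this correspondence preserves linearity and smoothness. Define
$$a_k=A_N\cdots A_kC_k,\qquad \mathcal B_k=[\,A_N\cdots A_{k+1}B_k,\ \dots,\ B_N\,],\qquad W_k=\mathcal B_k\mathcal B_k^\top,$$
with $a_{N+1}=C_{N+1}$. The Gramians satisfy $W_0\succeq\dots\succeq W_N$. If $U$ stacks all the inputs, then
$$x_{N+1}=\sum_{k=0}^{N+1}a_k\xi_k+\mathcal B_0U .$$
**Throughout, we assume $W_0\succ0$ and $\Sigma_0\ne0$.**

A linear law adds $L_k\xi_k$ to $(u_k,\dots,u_N)$ for each $k$. With $Z_k=a_k+\mathcal B_kL_k$ and $Z_{N+1}=a_{N+1}$, we obtain
$$J_{\rm lin}=\min\Big\{\sum_{k=0}^N\|L_k\|_F^2:\ \sum_{k=0}^{N+1}Z_kZ_k^\top=\Sigma_F\Big\}.\tag{1}$$

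A change of coordinates for $x_{N+1}$ affects no cost, so any one positive definite Gramian may be normalized to $I$. When $W_k=I$, the cheapest gain producing a given $Z_k$ is $\mathcal B_k^\top(Z_k-a_k)$, and it costs $\|Z_k-a_k\|_F^2$.

## III. The Price of Linear Feedback

### A. The Two Optimal Costs

Recall the Bures–Wasserstein metric [10] on positive semidefinite matrices,
$$\delta(M,S)^2=\operatorname{Tr}M+\operatorname{Tr}S-2\operatorname{Tr}(S^{1/2}MS^{1/2})^{1/2}.$$
The following is the standard Procrustes argument, also used in [1, Proposition 2].

**Lemma 1.** *If $a\in\mathbb R^{n\times p}$, $S\succeq0$ and $\operatorname{rank}S\le p$, then*
$$\min\{\|Z-a\|_F:\ Z\in\mathbb R^{n\times p},\ ZZ^\top=S\}=\delta(aa^\top,S).$$

*Proof.* Write $S=RR^\top$ with $R$ of full column rank. The feasible matrices are $Z=RO$ with $OO^\top=I$. The maximum of $\operatorname{Tr}(O^\top R^\top a)$ is the sum of the singular values of $R^\top a$, which equals $\operatorname{Tr}(S^{1/2}aa^\top S^{1/2})^{1/2}$. ∎

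The next proposition is a form of the moment relaxation of [2], [3], [5]. Its realization without randomization parallels the equality of the Monge and Kantorovich infima [11].

**Proposition 1.** *The cost $J^\star$ is the value of the convex program*
$$\min\Big\{\sum_{k=0}^N\|L_k\|_F^2+\operatorname{Tr}(W_0^{-1}V):\ V=\Sigma_F-\sum_{k=0}^{N+1}Z_kZ_k^\top\succeq0\Big\}.\tag{2}$$
*Moreover, normalize $W_0=I$, and put $L=(L_1,\dots,L_N)$, $S(L)=\Sigma_F-\sum_{k\ge1}Z_kZ_k^\top$ and*
$$J(p)=\min\big\{\delta(a_0a_0^\top,S(L))^2+\|L\|_F^2:\ S(L)\succeq0,\ \operatorname{rank}S(L)\le p\big\}.\tag{3}$$
*Then $J_{\rm lin}=J(r_0)$ and $J^\star=J(n)$.*

*Proof.* Take $W_0=I$. The quadratic part of the objective in (2) is $\sum_k\operatorname{Tr}L_k^\top(I-\mathcal B_k^\top\mathcal B_k)L_k\ge0$. The constraint is a linear matrix inequality, by a Schur complement. Hence (2) is convex.

Given an admissible law, project $U$ orthogonally in $L^2$ onto the linear functions of $\xi_0,\dots,\xi_{N+1}$. Since $u_j$ is independent of $\xi_k$ for $k>j$, the projection is a causal linear law. If $\tilde U$ is the residual, then $V=\mathcal B_0\mathbb E[\tilde U\tilde U^\top]\mathcal B_0^\top\succeq0$ and $\operatorname{Tr}V\le\mathbb E|\tilde U|^2$. Thus (2) is a lower bound on $J^\star$.

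Conversely, fix a feasible point of (2). Apply the normal distribution function to the first component of $\xi_0$, and expand the result in binary. Keep the first $j$ digits, and deal the others cyclically into $n+1$ sequences. Append the first sequence to the kept digits. This gives $n+1$ independent uniform variables, which we convert back to normal variables.

Use the first to replace the first component of $\xi_0$, giving $\xi_0'$, and collect the others in $\zeta$. Then $(\xi_0',\zeta)\sim\mathcal N(0,I_{r_0+n})$ is a function of $\xi_0$. As $j\to\infty$, $\xi_0'\to\xi_0$ almost surely, and also in $L^2$ because the distribution is fixed. Replace $L_0\xi_0$ by
$$L_0\xi_0'+\mathcal B_0^\top\big(V^{1/2}\zeta+a_0(\xi_0'-\xi_0)\big).$$
Then
$$x_{N+1}=Z_0\xi_0'+V^{1/2}\zeta+\sum_{k\ge1}Z_k\xi_k\sim\mathcal N(0,\Sigma_F),\tag{4}$$
and the cost tends to the objective of (2).

Minimizing (1) over $L_0$ with Lemma 1 gives $J_{\rm lin}=J(r_0)$. In (2), for fixed $L$,
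$$\|L_0\|_F^2+\operatorname{Tr}V\ge\|[Z_0,V^{1/2}]-[a_0,0]\|_F^2\ge\delta(a_0a_0^\top,S(L))^2 .$$
Equality holds if $[Z_0,Y]$ is an $n\times n$ factor of $S(L)$ nearest to $[a_0,0]$, with $V=YY^\top$ and $L_0$ the cheapest gain. Hence $J^\star=J(n)$. ∎

In particular, linear laws are optimal when $\Sigma_0\succ0$.

### B. Time-Varying Case

A linear law cannot produce more independent random directions than it has observed. This suggests the definitions
$$d=\min\{k:\ r_0+\dots+r_k\ge n\},\qquad \kappa=\lambda_{\max}(W_d^{-1}W_0).$$

**Theorem 1.** *Assume that $d\le N$ and $W_d\succ0$.*

*(i) For every target, $J^\star\le J_{\rm lin}\le\kappa J^\star$. If $J^\star<\infty$, some admissible linear law with $u_0=\dots=u_{d-1}=0$ costs at most $\kappa J^\star$.*

*(ii) $J^\star$ is also the infimum of the cost over admissible $C^\infty$ laws.*

*(iii) Let $d\ge1$ and let all $A_k$ be invertible. Let $\Sigma_F\succ0$ vary, let $\Sigma_0,G_0,\dots,G_{d-2}$ vary with their ranks fixed, and keep all other data fixed. Over the instances with $0<J^\star<\infty$,*
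$$\sup J_{\rm lin}/J^\star=\kappa .$$
*When $d=1$, only the two boundary covariances vary.*

*Proof.* (i) Assume $J^\star<\infty$ and normalize $W_d=I$, so that $W_k\preceq W_0\preceq\kappa I$. Take a minimizer of (2), and put
$$a=[a_0,\dots,a_d],\qquad \hat Z=[Z_0,\dots,Z_d,V^{1/2}],\qquad \xi=(\xi_0,\dots,\xi_d).$$
The matrix $a$ has at least $n$ columns. Two applications of Lemma 1 give a matrix $Z'$ of the same size as $a$, with $Z'Z'^\top=\hat Z\hat Z^\top$ and
$$\|Z'-a\|_F^2\le\|\hat Z-[a,0]\|_F^2\le\kappa\Big(\sum_{k\le d}\|L_k\|_F^2+\operatorname{Tr}(W_0^{-1}V)\Big).$$
Apply no input before step $d$, add $\mathcal B_d^\top(Z'-a)\xi$ to $(u_d,\dots,u_N)$, and keep the gains $L_k$ for $k>d$. This law is linear and admissible, and it costs at most $\kappa J^\star$.

(ii) The proof is in the appendix.

(iii) Choose $v$ with $v^\top W_0v=1$ and $v^\top W_dv=1/\kappa$, and put $z=W_0v$. Since $r_0+\dots+r_{d-1}\le n-1$, there is a matrix $H$ with that many orthonormal columns and $H^\top v=0$. By invertibility of the $A_k$, the varying data can be chosen so that $[a_0,\dots,a_{d-1}]=\tau^2H$, where $\tau\to\infty$. With the fixed matrix $b=[a_d,\dots,a_{N+1}]$, set
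$$\Sigma_F=\tau^4HH^\top+\tau^2zz^\top+bb^\top+I .$$
Zero gains in (2) give $J^\star\le\tau^2+\operatorname{Tr}W_0^{-1}$. By (i), $J_{\rm lin}=O(\tau^2)$.

An optimal linear law therefore has $[Z_0,\dots,Z_{d-1}]=\tau^2H+D$ and $[Z_d,\dots,Z_{N+1}]=b+D'$, where $D,D'=O(\tau)$ and
$$(\tau^2H+D)(\tau^2H+D)^\top+(b+D')(b+D')^\top=\Sigma_F .$$
Multiplying by $H^\top$ on the left and $v$ on the right gives $(\tau^2I+H^\top D)D^\top v=O(\tau^2)$. Hence $D^\top v=O(1)$.

Multiplying instead by $v^\top$ and $v$ now gives $|(b+D')^\top v|^2=\tau^2+O(1)$. Consequently
$$\tau^2-O(\tau)\le|D'^\top v|^2=\sum_{k=d}^N|L_k^\top\mathcal B_k^\top v|^2\le(v^\top W_dv)J_{\rm lin}=J_{\rm lin}/\kappa .$$
Together with (i), this shows that $J^\star>0$ for large $\tau$ and that $J_{\rm lin}/J^\star\to\kappa$. ∎

When $J_{\rm lin}>J^\star$, no admissible linear law is LQG-optimal for any terminal weight. Otherwise the argument of [1] would make it optimal among all admissible laws.

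The gap also affects nearly singular problems. Replace $\Sigma_0$ by $\Sigma_0+\epsilon I$. By (3) and the triangle inequality, the best linear cost tends to $J^\star$ as $\epsilon\to0$. However, admissible linear laws with bounded gains have a subsequence converging to an admissible linear law for $\Sigma_0$. Their limiting cost is therefore at least $J_{\rm lin}$, so the optimal gains must diverge whenever there is a gap.

### C. Time-Invariant Case

For a single input and corank one, the worst case depends only on the poles and the horizon.

**Corollary 1.** *Let $(A,B,G)$ be time-invariant, with a single input, $(A,B)$ controllable, $A$ invertible, $G\neq0$ and $N\ge n\ge2$. Let $\chi$ be the characteristic polynomial of $A$. The supremum of $J_{\rm lin}/J^\star$ over $\Sigma_0$ of rank $n-1$ and $\Sigma_F\succ0$, with $0<J^\star<\infty$, is*
$$\kappa_N=\min\Big\{\sum_{j=0}^NP_j^2:\ P(z)=\sum_{j=0}^NP_jz^j\in\mathbb R[z],\ P_N=1,\ \chi\text{ divides }P\Big\}.$$
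*This sequence is nonincreasing, and*
$$\lim_{N\to\infty}\kappa_N=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}^2 .$$

*Proof.* Here $d=1$, $W_1\succ0$ and $W_0=W_1+(A^NB)(A^NB)^\top$. Thus $\kappa-1=(A^NB)^\top W_1^{-1}A^NB$. This is the least value of $\sum_{j<N}P_j^2$ subject to $P(A)B=0$ and $P_N=1$. By controllability, $P(A)B=0$ exactly when $\chi$ divides $P$. Theorem 1(iii) gives the formula, and multiplying $P$ by $z$ gives monotonicity.

Szegő's theorem [12] states that, for an integrable weight $f\ge0$ on the unit circle with normalized arc length, the infimum of $\int|h|^2f$ over monic polynomials $h$ is $\exp\int\log f$. Apply it to $f=|\chi|^2$, for which real $h$ suffice by symmetry. Parseval's identity and Jensen's formula give the limit. ∎

## IV. Computing the Best Linear Law

### A. Embedding a Matrix Family

Let $E_i,F_i$, $1\le i\le q$, be rational matrices with $n$ rows and at most $n$ columns. Each $F_i$ has full column rank, and empty matrices are allowed. For $T=(T_{ji})_{i\le j}$ of compatible sizes, define
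$$Y_i=\sum_{j\ge i}E_jT_{ji},\qquad X(T)=I-\sum_i(Y_iF_i^\top+F_iY_i^\top).$$
Fix $1\le c<n$ and rationals $R\ge1$ and $0<\eta<1$. Put
$$\beta=1+\sum_i(\|E_i\|_F^2+\|F_i\|_F^2),\qquad \epsilon=\frac{\eta}{10n\beta R}.$$
Consider the instance with $N=q+1$, $A_k=I$, $\Sigma_0=\operatorname{diag}[I_{n-c},0]$ and
$$\begin{gathered}B_0=\epsilon^{-1}I,\qquad G_0=B_1=\epsilon I,\qquad G_N=0,\\ G_i=\epsilon^{-2}F_i,\quad B_{i+1}=\epsilon^2E_i\quad(1\le i\le q),\qquad \Sigma_F=I+\sum_kG_kG_k^\top .\end{gathered}\tag{5}$$
Zero columns may be inserted to make all the matrices square. Here $d=1$, $W_1\succ0$, and zero gains are feasible in (2). Hence $J_{\rm lin}<\infty$ by Theorem 1.

**Lemma 2.** *The instance (5) has the following properties.*

*(a) If $\|T\|_F^2\le R$, $X(T)\succeq0$ and $\operatorname{rank}X(T)\le n-c$, then $J_{\rm lin}\le\|T\|_F^2+\eta$.*

*(b) If $J_{\rm lin}\le R$, there is a $T$ with $\|T\|_F^2\le J_{\rm lin}$ such that the $c$ smallest eigenvalues of $X(T)$ lie in $[-\eta,\eta]$.*

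*Proof.* Let $T_{ji}$ be the gain from $\xi_{i+1}$ to $u_{j+1}$, so that $Z_{i+1}=\epsilon^{-2}F_i+\epsilon^2Y_i$. With $Q=\sum_iY_iY_i^\top$, the constraint in (1) becomes
$$Z_0Z_0^\top=X(T)+\epsilon^2I-\epsilon^4Q-Z_1Z_1^\top.\tag{6}$$
When $\|T\|_F^2\le R$, the Cauchy–Schwarz inequality gives $\operatorname{Tr}Q\le\beta R$ and $\operatorname{Tr}X(T)\le3n\beta R$.

(a) Use $u_1$ alone to produce $Z_1=\epsilon(I-\epsilon^2Q)^{1/2}$. This costs at most $(\epsilon^2\operatorname{Tr}Q)^2\le\eta/2$. Use $u_0$ alone to produce an $n\times(n-c)$ factor $Z_0$ of $X(T)$. This costs at most $2\epsilon^2(\operatorname{Tr}X(T)+n)\le\eta/2$. Then (6) holds.

(b) Take an optimal linear law. Since $\|\mathcal B_1\|^2\le\epsilon^2\beta$, we have $\|Z_1\|^2\le4\epsilon^2\beta R$. By (6),
$$\|X(T)-Z_0Z_0^\top\|\le6\epsilon^2\beta R\le\eta .$$
As $Z_0$ has $n-c$ columns, Weyl's inequality proves the claim. ∎

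### B. Hardness

We use the Motzkin–Straus theorem [13]. For a graph with edge set $\mathcal E$ and clique number $\omega$, it states that
$$\max\Big\{\sum_{\{i,j\}\in\mathcal E}z_iz_j:\ z\ge0,\ \sum_iz_i=1\Big\}=\frac12\Big(1-\frac1\omega\Big).\tag{7}$$
Computing $\omega$ is NP-hard. The use of (7) for biquadratic forms follows [14].

**Theorem 2.** *Consider rational time-varying instances with $A_k=I$, $\Sigma_0=\operatorname{diag}[I_{n-c},0]$, $\Sigma_F\succ0$ and $J_{\rm lin}<\infty$.*

*(i) For $c=1$, computing $J_{\rm lin}$ to inverse-polynomial additive accuracy is strongly NP-hard. This holds even if all $B_k,G_k$ are diagonal and $\Sigma_F$ is a multiple of $I$.*

*(ii) For each fixed $c\ge2$ and each polynomial $\pi$ with positive integer coefficients, approximating $J_{\rm lin}$ within a factor $2^{\pi(n+N)}$ is NP-hard.*

*Proof of (i).* Take a graph with $n$ vertices and $\mu\ge1$ edges. Let $I^{(i)}$ denote $I$ without its $i$th column. For each edge $\{i,j\}$ in turn, list three pairs $(F,E)$ in the order
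$$(\text{empty},I^{(j)}),\qquad(e_i,e_j),\qquad(I^{(i)},\text{empty}).$$
Define
$$\phi=\max_{|v|=1}\sum_{k\le l}|F_k^\top v|^2|E_l^\top v|^2 .$$
The terms within one triple sum to $v_i^2v_j^2$. Each pair of distinct triples contributes $1$. By (7),
$$\phi=\binom\mu2+\frac12\Big(1-\frac1\omega\Big)\in[1/4,\,n^4].$$

By Cauchy–Schwarz, the maximum of $\lambda_{\max}(I-X(T))$ over $\|T\|_F\le\rho$ is $2\rho\sqrt\phi$. At $\rho^2=1/(4\phi)$, a maximizer makes $X(T)$ positive semidefinite and singular. Lemma 2 with $R=2$ gives
$$\frac{(1-\eta)^2}{4\phi}\le J_{\rm lin}\le\frac1{4\phi}+\eta .$$
Different clique numbers give values of $1/(4\phi)$ at least $1/(8n^{10})$ apart. For $\eta=1/(100n^{10})$, knowing $J_{\rm lin}$ within $\eta$ therefore determines $\omega$.

All numerators and denominators in (5) are polynomially bounded. Inserting zero columns makes $B_k$ and $G_k$ diagonal. Finally, $\Sigma_F$ is a multiple of $I$ because $\sum_kF_kF_k^\top=\mu I$. ∎

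*Proof of (ii).* Take a graph with $s$ vertices and $\mu\ge1$ edges, and an integer $3\le\omega_0\le s$. We build a space, spanned by rank-one matrices, that contains a nonzero matrix with $\sigma_1=\sigma_2$ exactly when $\omega\ge\omega_0$.

*Step 1: a norm that encodes $\omega$.* For each edge $\{i,j\}$, list the following pairs of vectors in $\mathbb R^s$:

- the two pairs $\pm(e_i+e_j,e_i+e_j)$;
- the two pairs $\pm(e_i-e_j,e_i-e_j)$;
- the four pairs $(\pm e_{i'},\pm e_{j'})$, for each $(i',j')\notin\{i,j\}^2$.

Denote the full list by $(p_l,p_l')$. For unit vectors $v,v'$, expansion gives
$$\sum_l(p_l^\top v)^2(p_l'^\top v')^2=4\mu+16\sum_{\{i,j\}\in\mathcal E}v_iv_i'v_jv_j' .$$
Put $M(t)=\sum_lt_lp_lp_l'^\top$. Since $\sum_i|v_iv_i'|\le1$, with equality when $v=v'$, (7) gives
$$\max_{|t|=1}\|M(t)\|^2=\psi(\omega):=4\mu+8(1-1/\omega).$$
Some maximizer $t^\circ$ has $t_l^\circ$ proportional to $(p_l^\top v)(p_l'^\top v')$. The sign symmetry of the list then gives $\sum_l(t_l^\circ)^2p_l=0$.

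*Step 2: the matrix space.* Since $\psi(\omega_0)-\psi(\omega_0-1)\ge8/s^2$, we can find in polynomial time positive rationals $\alpha,\theta$ and $\gamma<1$ with
$$\alpha^2\le\psi(\omega_0),\qquad \psi(\omega_0-1)+2\theta^2\le(1-\gamma)^2\alpha^2 .$$
Let $P(t)$ have columns $t_lp_l$, so that $\|P(t)\|^2\le2|t|^2$. Consider all matrices
$$C=\begin{bmatrix}\alpha t^\top&z^\top&z_0\\ \theta P(t)&M(t)&0\end{bmatrix},$$
where $t$, $z$ and the scalar $z_0$ are free. Let $C_-$ be the lower block row. This space is spanned by the rank-one matrices
$$\begin{bmatrix}\alpha/\theta\\p_l\end{bmatrix}\begin{bmatrix}\theta e_l^\top&p_l'^\top&0\end{bmatrix}$$
and the matrix units in the positions of $z$ and $z_0$.

If $\omega<\omega_0$, every such $C$ satisfies
$$\sigma_2(C)\le\|C_-\|\le(1-\gamma)\alpha|t|\le(1-\gamma)\sigma_1(C).\tag{8}$$

If $\omega\ge\omega_0$, take $t=t^\circ$, $z=0$ and $z_0^2=\|C_-\|^2-\alpha^2\ge0$. The first row has norm $\|C_-\|$, and it is orthogonal to the other rows because $P(t^\circ)t^\circ=0$. Dividing by $\|C_-\|\ge\alpha$ gives a matrix in the space with $\sigma_1=\sigma_2=1$.

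*Step 3: a symmetric family.* Consider the matrices
$$\begin{bmatrix}I&-C\\-C^\top&I\end{bmatrix}\oplus D,$$
where $D$ is an arbitrary diagonal matrix of size $c-2$, and let $n$ be their size. By Step 2 they can be written as
$$X_0(\tau)=I-\sum_{i=1}^q\tau_i(b_if_i^\top+f_ib_i^\top)$$
with nonzero rational vectors $b_i,f_i$. The two smallest eigenvalues of the first block are $1-\sigma_1(C)$ and $1-\sigma_2(C)$.

If $\omega\ge\omega_0$, the matrix from Step 2 and $D=0$ give $X_0(\tau)\succeq0$ with rank at most $n-c$. Its coefficients satisfy
$$|\tau|^2\le R_0:=c+\alpha^{-2}+2q\theta^{-2}.$$

If $\omega<\omega_0$, put $\eta=\gamma/5$. The $c$ smallest eigenvalues of $X_0(\tau)$ cannot all lie in $[-2\eta,2\eta]$. Otherwise the two smallest of the first block would, and (8) would give the false inequality $1-2\eta\le(1-\gamma)(1+2\eta)$.

*Step 4: the control problem.* Apply Lemma 2 with
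$$\eta=\gamma/5,\qquad R=4^{\pi(n+q+1)}(R_0+1),\qquad F_i=K^if_i,\qquad E_i=K^{-i}b_i,$$
where $K=\lceil R\eta^{-1}\sum_i(|b_i|^2+|f_i|^2)\rceil$. Each term of $X(T)$ with $j>i$ carries a factor $K^{i-j}\le1/K$. Thus, with $\tau_i=T_{ii}$, Cauchy–Schwarz gives $\|X(T)-X_0(\tau)\|\le\eta$ whenever $\|T\|_F^2\le R$. For diagonal $T$ the two matrices are equal.

If $\omega\ge\omega_0$, Lemma 2(a) gives $J_{\rm lin}\le R_0+1$. If $\omega<\omega_0$, Lemma 2(b) and Step 3 give $J_{\rm lin}>R$. All the data have polynomial bit length, so the stated approximation would decide whether $\omega\ge\omega_0$. ∎

Part (ii) uses exponentially large entries. Some ill-conditioning is unavoidable, since Theorem 1 approximates $J_{\rm lin}$ within a factor $\kappa$.

### C. Approximation at Corank One

At corank one, the rank constraint in (3) only asks that $S(L)$ lie on the boundary of the semidefinite cone. A search along one well-chosen line then suffices.

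**Theorem 3.** *Let $\operatorname{rank}\Sigma_0=n-1$ and $J_{\rm lin}<\infty$. Given an exact minimizer of (2), one obtains an admissible linear law of cost at most $1300\,n\,J_{\rm lin}$. The construction uses polynomially many real arithmetic operations and a fixed number of exact eigenvalue or singular value computations of polynomial size.*

The proof is in the appendix.

## V. Examples

### A. Example: Two Integrators

Let $n=2$, $N=1$, $A=B=I$ and $G=\sigma e_2$, with $0<\sigma<1/2$. Take $\Sigma_0=\operatorname{diag}[1,0]$ and $\Sigma_F=\operatorname{diag}[1,1+\sigma^2]$. Then $W_0=2I$, $W_1=I$ and $\kappa=2$.

In (1), the matrix $[Z_0,Z_1]$ must be orthogonal, and the cheapest gains cost $\frac12|Z_0-e_1|^2+|Z_1-\sigma e_2|^2$. Hence $J_{\rm lin}=(1-\sigma)^2$.

With the cheapest gains, the objective of (2) is
$$\tfrac32-e_1^\top Z_0+\tfrac12|Z_1-2\sigma e_2|^2-\sigma^2 .$$
The constraint forces $|Z_0|\le1$ and allows $Z_0=e_1$, $Z_1=2\sigma e_2$. Hence $J^\star=\frac12-\sigma^2$.

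For $\sigma=0.1$, every admissible linear law costs at least $0.81$, while admissible smooth laws approach $0.49$. The ratio tends to $\kappa$ as $\sigma\to0$.

### B. Example: Second-Order Single-Input Systems

The time-invariant example of [1] has $\chi(z)=z^2-1.9986z+1$. By Corollary 1, its worst-case ratio for a rank-one initial covariance is about $5.99$ at $N=2$. The ratio tends to $1$, since both poles lie on the unit circle.

For $\chi(z)=z^2-2.5z+1$, whose roots are $2$ and $1/2$, the ratio is $8.25$ at $N=2$ and tends to $4$. In this case a long horizon does not remove the loss.

## VI. Conclusions

One exactly known direction of the initial state can make linear covariance steering both suboptimal and NP-hard. Under the assumptions of Theorem 1, the worst-case loss is a ratio of Gramians, and a linear law that waits until step $d$ never loses more. Two known directions already rule out exponential-factor approximation of the best linear cost in polynomial time, unless P = NP.

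We have not determined the best approximation factor at corank one, or the complexity for time-invariant systems.

## Appendix

### Proof of Theorem 1(ii)

If $d=0$, linear laws are optimal. So assume $d\ge1$ and $J^\star<\infty$. Then $p=r_0+\dots+r_d\ge n\ge2$.

We use the following result of Brenier and Gangbo [15]. For $p\ge2$, every Lebesgue-measure-preserving Borel map of $[0,1]^p$ is an $L^2$ limit of smooth volume-preserving diffeomorphisms of the cube.

Conjugate by the coordinatewise normal distribution function. It follows that every Borel map of $\mathbb R^p$ preserving $\mathcal N(0,I_p)$ is a limit in probability of smooth maps preserving $\mathcal N(0,I_p)$. The convergence also holds in $L^2$, because the distribution is fixed.

Take an admissible law of the form (4), built from a minimizer of (2), with cost arbitrarily close to $J^\star$. Let $a,\hat Z,\xi$ be as in the proof of (i). The input is the sum of a causal function $U'(\xi)$ and linear responses to the later sources, and
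$$a\xi+\mathcal B_0U'(\xi)=\hat Z\hat\xi,\qquad \hat\xi=(\xi_0',\xi_1,\dots,\xi_d,\zeta)\sim\mathcal N(0,I_{p+n}).$$
Since $\operatorname{rank}\hat Z\le p$, we can write $\hat Z=\Gamma O$, where $O$ has $p$ orthonormal rows. The map $\Psi(\xi)=O\hat\xi$ preserves $\mathcal N(0,I_p)$.

Choose smooth maps $\Psi_j\to\Psi$ in $L^2$ that preserve this distribution. Choose also smooth causal functions $U_j'\to U'$ in $L^2$. Replace $U'$ by $U_j'$, and add to $(u_d,\dots,u_N)$ the correction
$$\mathcal B_d^\top W_d^{-1}\big(\Gamma\Psi_j(\xi)-a\xi-\mathcal B_0U_j'(\xi)\big).$$
The correction is smooth and causal, and it tends to zero in $L^2$. The new terminal state is
$$\Gamma\Psi_j(\xi)+\sum_{k>d}Z_k\xi_k\sim\mathcal N(0,\Sigma_F).$$
These smooth laws are admissible, and their costs tend to that of the chosen law. ∎

### Proof of Theorem 3

Normalize $W_0=I$. By the proof of Proposition 1, the given minimizer supplies a minimizer $L^\star$ of $J(n)$. Put $S=S(L^\star)$. If $S$ is singular, then $L^\star$ is feasible for $J(n-1)$, and Lemma 1 gives an optimal linear law. So assume $S\succ0$, and let $R=S^{1/2}$.

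*Two estimates.* For symmetric $E$, define the local Bures norm by
$$|E|_S^2=\max_{H=H^\top}\operatorname{Tr}(HE-HSH).$$
The maximum is $\operatorname{Tr}(HSH)$, where $HS+SH=E$. It is thus a positive definite quadratic form in $E$. We claim that
$$|YC^\top+CY^\top|_S\le\|Y\|_F\,\|R^{-1}C\|,\tag{9}$$
$$\delta(S,S+E)\le2|E|_S\qquad\text{if }S+E\succeq0.\tag{10}$$
Inequality (9) follows from $2\operatorname{Tr}(Y^\top HC)\le2\|Y\|_F\|HR\|_F\|R^{-1}C\|$ and $\operatorname{Tr}(HSH)=\|HR\|_F^2$.

For (10), let $S_t=S+tE\succeq(1-t)S$ for $0\le t<1$. Solve $H_tS_t+S_tH_t=E$ and $\dot R_t=H_tR_t$, starting from $R$. Then $R_tR_t^\top=S_t$, because both solve the same linear differential equation. Also
$$\|\dot R_t\|_F=|E|_{S_t}\le(1-t)^{-1/2}|E|_S .$$
Integration and Lemma 1 prove (10).

*Setup.* For a direction $\Delta=(\Delta_1,\dots,\Delta_N)$, put
$$D=[\mathcal B_1\Delta_1,\dots,\mathcal B_N\Delta_N],\qquad E=ZD^\top+DZ^\top,$$
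where $Z=[Z_1,\dots,Z_N]$ is evaluated at $L^\star$. Then $\|D\|_F\le\|\Delta\|_F$ and
$$S(L^\star+\lambda\Delta)=S-\lambda E-\lambda^2DD^\top .$$
Define three nonnegative functions of $\Delta$:
$$\begin{aligned}g&=\max\{\|R^{-1}ER^{-1}\|,\ \|R^{-1}D\|\},\\ h^2&=\|R^{-1}ER^{-1}\|_F^2+\|R^{-1}D\|_F^2,\\ \nu^2&=\|\Delta\|_F^2+|E|_S^2 .\end{aligned}$$
They satisfy $g\le h\le\sqrt{2n}\,g$.

Let $f(L)$ be the square root of the objective in (3). It is the distance from $(a_0a_0^\top,0)$ to $(S(L),L)$ in the product of the Bures and Frobenius metrics.

*Step 1: moving to the boundary.* Suppose $g>0$. If both matrices $S(L^\star\pm\lambda\Delta)$ are positive definite, then $|\lambda|g<1$. Hence $\det S(L^\star+\lambda\Delta)$ has a real root, and a real root $\lambda$ of least modulus satisfies $|\lambda|\le1/g$.

At this root, $S'=S(L^\star+\lambda\Delta)$ is positive semidefinite and singular. Moreover, $S-\lambda E=S'+\lambda^2DD^\top\succeq0$. By (10) and Lemma 1,
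$$\delta(S,S')\le2|\lambda|\,|E|_S+|\lambda|\,\|D\|_F\le\sqrt5\,|\lambda|\,\nu .$$
The triangle inequality gives
$$f(L^\star+\lambda\Delta)\le\sqrt{J^\star}+\sqrt6\,\nu/g.\tag{11}$$

*Step 2: a good direction exists.* Now let $L^\star+\Delta$ minimize $J(n-1)$. Put $S'=S(L^\star+\Delta)$ and $\rho=2\sqrt{J_{\rm lin}}$. By the triangle inequality, $\|\Delta\|_F\le\rho$ and $\delta(S,S')\le\rho$. Lemma 1 gives $S'=(R+Y)(R+Y)^\top$ with $\|Y\|_F\le\rho$.

Singularity of $S'$ implies $g+g^2\ge1$, so $g\ge1/2$. Since $0\preceq S'\preceq S-E$, we also have $\|R^{-1}(R+Y)\|^2\le1+g$. Apply (9) with $C=R+Y/2$, and then to the pair $(D,D/2)$. This gives
$$|S'-S|_S\le\rho(1+g/4),\qquad |DD^\top|_S\le\rho g/2 .$$
As $E=S-S'-DD^\top$, it follows that $\nu\le\rho(2+g)$. Therefore
$$\nu/h\le\nu/g\le5\rho=10\sqrt{J_{\rm lin}} .$$

*Step 3: the construction.* Choose $\Delta\neq0$ maximizing $h^2/\nu^2$, which is a symmetric generalized eigenvalue problem. By Step 2, this direction has $\nu/g\le10\sqrt{2nJ_{\rm lin}}$. Find $\lambda$ as in Step 1, which is a quadratic eigenvalue problem. Then recover $L_0$ from Lemma 1 by a singular value decomposition.

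The resulting linear law is admissible. By (11), its cost is at most
$$\big(1+10\sqrt{12n}\big)^2J_{\rm lin}\le1300\,n\,J_{\rm lin}.\qquad∎$$
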